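\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Ball}{\mathbb B}
\newcommand{\cube}{\{-1,1\}^n}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rs}{rs}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}

\title{\Large\bfseries Learning Sparsely Activated Neural Networks\\under Every Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

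\begin{document}
\maketitle

\begin{abstract}
A network with $s$ units may use only $k$ of them per layer on any one input. We ask whether this
makes it computationally easier to learn. Awasthi et al.\ (COLT~2024) gave a quasi-polynomial
algorithm for one hidden layer and uniform inputs. They also proved hardness when sparsity is
promised only on the support of an arbitrary distribution. We show that neither uniform inputs nor
a single layer is needed. At every fixed depth, ReLU networks with polylogarithmic $k$ are learnable
in quasi-polynomial time under every distribution, and even online against an adversary. It suffices
that sparsity hold on the Euclidean ball, or within inverse-polylogarithmic distance of the data, or
on the Boolean cube with polylogarithmic weights, biases and inverse accuracy. On the ball, a
bounded $\Lambda$-Lipschitz network of depth $L$ without skip connections is learned to accuracy
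$\eps$ in time $n\,(2s)^{O(k^3)}\exp\bigl((2kL\log(2\Lambda/\eps))^{O(L)}\bigr)$.
The main step is a uniform rational approximation whose degree is logarithmic in $s$.
Statistical query lower bounds show that, in that model, the exponent must grow as $k^{\Omega(L)}$
and as a power of the inverse radius of the promise.
\end{abstract}
\noindent\textbf{Keywords:} Activation sparsity, distribution-free learning, rational
approximation, mistake bounds, neural networks

\section{Introduction}
\label{sec:intro}

A sparsely activated network can be very wide and still behave like a narrow one on each input.
A learner does not see which units produced a label, and those units differ from one example to the
next. The computational question is whether the cost of learning is governed by the width or by the
number of active units.

\citet{adkm}, henceforth ADKM, studied this question for one hidden layer on the Boolean cube.
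They obtained a quasi-polynomial algorithm under the uniform distribution. For general
distributions they proved a statistical query lower bound of $2^{\Omega(\sqrt n)}$, already with one
active unit. \citet{li} then determined the Rademacher complexity of the class up to logarithms and
showed that it depends on the set where sparsity is promised. Their learning guarantees use
empirical risk minimization and have no running-time bound. They leave deeper networks and
distribution-dependent promises open.

We show that the promise set also decides the computational question. The hard networks of ADKM
stop being sparse very close to the data. When the promise holds on the whole cube, the whole ball,
or a small neighborhood of the data, the assumption on the distribution can be dropped. So can the
restriction to one hidden layer. The weights need not be random, well conditioned or of one sign.

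\subsection{Model and results}

Let $n,L\ge1$, $1\le k\le s$, $\Lambda\ge1$ and $0<\eps\le1/2$. Write $\sigma(t)=\max\{t,0\}$ and
let $\Ball$ be the closed Euclidean unit ball. The letter $C$ denotes a universal constant that may
change between occurrences.

\begin{definition}[Networks and regular points]
\label{def:net}
A network of depth $L$ on $\R^n$ has at most $s$ hidden units, divided into $L$ layers.
Unit $j$ has pre-activation
\[
 g_j(x)=\ip{w_j}x-b_j+\sum_i a_{ji}\sigma(g_i(x)),
\]
where $i$ ranges over the earlier layers. The output $h=g_0$ has the same form, with $i$ ranging over
all hidden units. We call the $w_j$ \emph{input weights}. The network is \emph{plain} if it has no
skip connections: only the first layer reads $x$, and each later layer and the output read only the
preceding layer. It is \emph{$k$-sparse at $x$} if every layer has at most $k$ units with
$g_j(x)>0$. A point is \emph{regular} if it has a neighborhood on which the network is $k$-sparse,
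$|h|\le1$, and $h$ is $\Lambda$-Lipschitz in the Euclidean norm.
\end{definition}

We use $h$ for both the network and its output. Residual networks are included. ADKM's class
$\mathcal H_{n,s,k}^{W,B}(\mathcal X_0)$ consists of the functions
$\sum_{j\le s}\pm\sigma(\ip{w_j}x-b_j)$ with $\|w_j\|_2\le W$ and $|b_j|\le B$ that are $k$-sparse on
$\mathcal X_0$; this is the reduced form used by \citet{li}.

\begin{definition}[Learning with $M$ mistakes]
\label{def:learn}
In each round an adversary chooses an input $x$, the learner predicts $\widehat y$, and the adversary
reveals a label $y$ with $|y-h(x)|\le\eps/3$. A \emph{mistake} is a round with
$|\widehat y-y|>\eps$. A class is \emph{learnable with $M$ mistakes} if a deterministic learner,
given only the numerical parameters, makes at most $M$ mistakes, changes its state only after
mistakes, and uses $O(nM)$ arithmetic operations, comparisons and square roots per round.
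\end{definition}

This implies PAC learning under every distribution \citep{angluin}. Feed the learner independent
examples until one hypothesis survives $\lceil\alpha^{-1}\log((M+1)/\delta)\rceil$ consecutive rounds.
With probability at least $1-\delta$, that hypothesis makes a mistake on at most an $\alpha$ fraction
of examples. The total time is $n\cdot\mathrm{poly}(M,1/\alpha,\log(1/\delta))$.

Write a polynomial as $p(x)=\sum_d\ip{T_d}{x^{\otimes d}}$ with symmetric tensors $T_d$, and put
$[p]=\sum_d\|T_d\|_F$. Its \emph{size} is $\max\{\deg p,\log[p]\}$. For $X\subseteq\Ball$, the
\emph{rational size} $\rs_\delta(h,X)$ is the least $E\ge1$ for which there are polynomials $P,Q$ of
size at most $E$ with
\begin{equation}
\label{eq:rs}
 Q\ge0\text{ on }\R^n,\qquad Q\ge1\text{ and }|P-hQ|\le\delta Q\text{ on }X.
\end{equation}
For $0<\rho\le1$, set
\begin{equation}
\label{eq:D}
 G=\frac{2kL}\rho\log\frac{2\Lambda}\eps,\qquad
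 D_\rho=\begin{cases}
 Ck^3\rho^{-1}\log(2s)+G^{CL}&\text{for plain networks},\\
 G^{CL^2}\log(2s)&\text{for general networks}.
 \end{cases}
\end{equation}

\begin{theorem}[Sparsity near the data]
\label{thm:local}
Let $X\subseteq\Ball$, and suppose that every point at Euclidean distance less than $\rho$ from $X$
is regular. Then $\rs_\eps(h,X)\le D_\rho$. Such networks are learnable on $X$ with $\exp(D_\rho)$
mistakes.
\end{theorem}

The set $X$ may depend on the network and is unknown to the learner. The hypothesis counts active
units and does not ask that their identities be stable. A data point may lie on activation
boundaries, and all $s$ units may fire somewhere within distance $\rho$ of it.

\begin{theorem}[Sparsity on the ball]
\label{thm:ball}
Networks that are $k$-sparse, $\Lambda$-Lipschitz and bounded by $1$ on $\Ball$ are learnable on
$\Ball$ with $\exp(D_1)$ mistakes.
\end{theorem}

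Nothing is assumed outside $\Ball$, although all inputs may lie on its boundary. The theorem covers
the class $\mathcal H_{n,s,k}^{W,B}(R\Ball)$ studied by \citet{li}. Its members are $kW$-Lipschitz and
bounded by $k(WR+B)$ on $R\Ball$, so rescaling gives the mistake bound
\[
 (2s)^{Ck^3}\exp\Bigl(\bigl(2k\log(3+(WR+B)/\eps)\bigr)^C\Bigr).
\]

\begin{theorem}[Sparsity on the cube]
\label{thm:cube}
Let $W\ge1$. Plain networks that are $k$-sparse on $\cube$, and whose individual weights and biases
have absolute value at most $W$, are learnable on $\cube$ with
\[
 \exp\Bigl(\bigl(2kW\eps^{-1}\log(4ns)\bigr)^{CL^2}\Bigr)
\]
mistakes. For any $W,B\ge0$, the class $\mathcal H_{n,s,k}^{W,B}(\cube)$ is learnable with
$\exp\bigl(Ck^3(1+B/\eps)\lambda^4\bigr)$ mistakes, where $\lambda=\log\bigl(4ns(1+(W+B)/\eps)\bigr)$.
\end{theorem}

\paragraph{Comparison with the original algorithm.}
To reach mean squared error $\eps^2$ on $\mathcal H_{n,s,k}^{W,B}(\cube)$, ADKM assume uniform inputs
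and use time about $n^d$, where $d=\Theta((k^8W^4\log^4(ns)+k^6B^4\log s)/\eps^4)$.
Theorem~\ref{thm:cube} treats the same class under every distribution. It also lowers the powers of
$k$, $B$ and $1/\eps$ in the exponent, and $W$ enters only through a logarithm. Their hardness results
do not conflict with this, because those networks are not sparse on the whole cube.

\paragraph{What cannot be removed.}
Proposition~\ref{prop:lower} gives statistical query lower bounds of $\exp(\Omega(k^L))$ in the
setting of Theorem~\ref{thm:ball} and $\exp(\Omega(\rho^{-1/2}))$ in that of Theorem~\ref{thm:local}.
On the cube, ADKM showed that the class contains all $(\log_2s)$-juntas once $W,B\ge\log_2s$.
Polynomial time in that regime would therefore contradict the hardness of juntas that \citet{vardi}
derives from subexponential LWE.

\subsection{Technique overview}

One ReLU has a rational approximation of degree $O(\log^2(1/\eps))$ \citep{newman}. Adding $s$ such
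approximations multiplies their denominators, so the degree becomes linear in $s$. Our task is to pay
only for the units that matter at the current input.

\paragraph{Few units are close to firing.}
Suppose $4k+1$ first-layer units can each be switched on by a step shorter than $\rho/(5k)$. Take
all these steps at once with random signs. Each unit then fires with probability at least $1/4$,
which violates sparsity. Thus all but $4k$ units are inactive with a margin (Lemma~\ref{lem:few}).

\paragraph{Routing inside a rational function.}
The margin lets us give each set $S$ of at most $4k$ units a low-degree polynomial score, such that
any set with a nearly maximal score contains all the relevant units. We combine local approximations
$P_S/Q_S$ by \emph{adding} their numerators and \emph{adding} their denominators, weighted by high
powers of the scores. The cost is logarithmic in the number of sets (Lemma~\ref{lem:glue}).

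\paragraph{Removing a layer by changing the norm.}
The selected units have no margin. We translate the input slightly and then determine each of their
pre-activations up to a constant factor. On the resulting cell the first layer is affine. The cell
may be extremely close to an activation boundary, but it is then equally thin in that direction.
Stretching the norm in these directions restores the hypothesis for a network with one layer fewer.
The radius shrinks only by a factor $20k$, and the stretch is paid for logarithmically
(Lemma~\ref{lem:peel}). The learner never sees any of these cells: a kernel perceptron learns
whenever a small pair $(P,Q)$ exists.

\paragraph{The boundary of the domain.}
On the ball, the promise extends automatically past the sphere, except near subspaces spanned by a
few input weights. The learner handles those subspaces by recentering at earlier mistakes. On the
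cube, all but $O(k)$ first-layer units have small $\ell_1$ norm. Cutting along the exceptional
directions leaves cells on which each unit has either a fixed sign or a bounded range.

\subsection{Related work}

The closest approximation result is that of \citet{telgarsky}, who approximates norm-bounded
networks of width $s$ by rational functions of degree $(s\log(L/\eps))^{O(L)}$. For plain networks,
Theorem~\ref{thm:local} puts the number of active units in place of the width. Combining threshold
decisions through Newman's polynomials goes back to \citet{brs} and \citet{fr}, and
Lemmas~\ref{lem:glue} and~\ref{lem:cut} are real-valued forms of their idea. \citet{kos} and \citet{ks}
used it to learn functions of a few halfspaces, in the latter case with a kernel perceptron. Our
kernel is that of \citet{sss}. Lemma~\ref{lem:few} is a quantitative relative of the antipodal
count in \citet{li}. The change of norm resembles the local norms of interior-point methods.

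\citet{gkkt} learn norm-bounded networks with one hidden layer under arbitrary distributions, even
agnostically, in time exponential in $\sqrt s/\eps$. Recent distribution-free algorithms for
functions of halfspaces \citep{aps} and for polyhedra with a margin \citep{pv} use no sparsity promise
and are not quasi-polynomial at polynomial width and inverse-polynomial margin. Under Gaussian
inputs, deep networks are learnable in time exponential in their size \citep{ckm}. Bias-free
networks with one hidden layer are learnable there in polynomial time when few output weights are
negative \citep{zheng,liuyan}. \citet{ms} use stability of the inactive set to prove generalization
bounds.

\section{Sparsity near the data}
\label{sec:local}

We first develop rules for combining rational approximations, and then remove the layers one at a
time. We use $|p|\le[p]$ on $\Ball$, $[p+q]\le[p]+[q]$ and $[pq]\le[p][q]$. The last inequality holds
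because symmetrizing a tensor is an orthogonal projection. Throughout, $X\subseteq\Ball$, $|h|\le1$
on $X$, $\delta\ge0$ and $0<\eta\le1/2$. The empty set has rational size $1$ and will be ignored.

\subsection{Gluing and cutting}

\begin{lemma}[Gluing]
\label{lem:glue}
Let $(p_a)_{a\in\mathcal A}$ be finitely many polynomials of size at most $c$, where $c\ge1$, and
suppose $p_*=\max_a|p_a|\ge1$ on $X$. Put $X_a=\{x\in X:|p_a(x)|\ge p_*(x)/2\}$. If
$\rs_\delta(h,X_a)\le E$ for every $a$, then
\[
 \rs_{\delta+\eta}(h,X)\le Cc\bigl(E+\log(|\mathcal A|/\eta)\bigr).
\]
\end{lemma}
\begin{proof}
Let $P_a,Q_a$ satisfy \eqref{eq:rs} on $X_a$. Take the least integer $r$ with
$4^r\ge2|\mathcal A|e^E/\eta$, and set
\[
 P=\sum_ap_a^{2r}P_a,\qquad Q=\sum_ap_a^{2r}Q_a.
\]
Their sizes are at most $E+2rc+\log|\mathcal A|$, and $Q\ge0$. Fix $x\in X$. An index attaining
$p_*(x)$ shows that $Q(x)\ge p_*(x)^{2r}\ge1$. Indices with $x\in X_a$ contribute at most $\delta Q(x)$
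to $|P-hQ|(x)$ in total. Each other index contributes at most
$4^{-r}p_*(x)^{2r}\cdot2e^E\le\eta Q(x)/|\mathcal A|$.
\end{proof}

Given a list of affine functions, call $Y\subseteq X$ \emph{uncut} if no function in the list takes
both a value above $1$ and a value below $-1$ on $Y$.

\begin{lemma}[Cutting]
\label{lem:cut}
Let $f_1,\ldots,f_q$ be affine with $[f_l]\le M$, where $q\ge1$ and $M\ge3$. If $\rs_\delta(h,Y)\le E$
for every uncut $Y\subseteq X$, then
\[
 \rs_{\delta+\eta}(h,X)\le Cq(\log M)^2\bigl(E+q+\log(1/\eta)\bigr).
\]
\end{lemma}
\begin{proof}
Let $N(t)=\prod_{i=0}^{\lceil\log_2M\rceil}(1+2^{-i}t)$. For $t\ge0$ we have $N(t)\ge1$ and
$|N(-t)|\le N(t)$. For $1\le t\le M$, some $2^{-i}t$ lies in $[1/2,1]$, and hence $|N(-t)|\le N(t)/3$.
For $a\in\{-1,1\}^q$ put $p_a=\prod_lN(a_lf_l)$, which has size at most $Cq(\log M)^2$. At $x\in X$,
the largest $|p_a(x)|$ is at least $1$ and is attained by the signs of the $f_l(x)$. If
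$a_lf_l(x)\le-1$ for some $l$, then $|p_a(x)|\le p_*(x)/3$. Therefore $a_lf_l>-1$ on $X_a$ for every $l$,
so $X_a$ is uncut. Apply Lemma~\ref{lem:glue}.
\end{proof}

\begin{lemma}[Two lists of cuts]
\label{lem:lists}
Let $f$ be affine with $[f]\le M$, where $M\ge3$. Each of the following properties can be enforced
for all $x,x'$ in every uncut set, by a list of affine functions with $[\,\cdot\,]\le CM$.
\begin{enumerate}
\item[(a)] $|f(x)-f(x')|\le1$, using $O(R)$ functions, if $f(X)$ lies in an interval of length $R\ge1$.
\item[(b)] $|f(x)-f(x')|\le\frac14\max\{|f(x')|,1\}$, using $O(\log M)$ functions.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), use $4(f-c)$ for each multiple $c$ of $1/4$ in the convex hull of $f(X)$. Two values more
than $1$ apart have such a $c$ between them, at distance more than $1/4$ from both.

For (b), use $16(f-c)$, where $c$ ranges over the multiples of $1/32$ in $[-1,1]$ and the numbers
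$\pm(33/32)^i$, $i\ge0$, in $[-2M,2M]$. Put $t=\max\{|f(x')|,1\}$ and suppose $|f(x)-f(x')|>t/4$.
Consider the interval of length $t/4$ that starts at $f(x')$ and points toward $f(x)$. Its open middle
half has length $t/8$ and lies in $[-5t/4,5t/4]$, where consecutive thresholds are less than $t/8$
apart. It therefore contains a threshold $c$. Then $16(f-c)$ exceeds $1$ at one of $x,x'$ and is
below $-1$ at the other.
\end{proof}

\subsection{Few units are close to firing}

For a norm $\|\cdot\|$, write $\|\cdot\|_*$ for its dual.

\begin{lemma}[Sparsity creates a margin]
\label{lem:few}
Let $g_j$ be finitely many affine functions, at most $k$ of which are positive at each $y$ with
$\|y-x\|<\rho$. Then at most $4k$ of them satisfy $g_j(x)>-\rho\|\nabla g_j\|_*/(5k)$.
\end{lemma}
\begin{proof}
Suppose $g_1,\ldots,g_{4k+1}$ do. Choose $0<t<\rho/(5k)$ such that $g_j(x)+t\|\nabla g_j\|_*>0$ for all
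of them, and $u_j$ with $\|u_j\|\le1$ and $\ip{\nabla g_j}{u_j}=\|\nabla g_j\|_*$. For independent
uniform signs $\xi_j$, the point $y=x+t\sum_j\xi_ju_j$ satisfies $\|y-x\|<\rho$. With probability at
least $1/4$, we have $\xi_j=1$ and the symmetric sum $\sum_{i\ne j}\xi_i\ip{\nabla g_j}{u_i}$ is
nonnegative. In that event $g_j(y)>0$. The expected number of positive functions at $y$ thus
exceeds $k$, a contradiction.
\end{proof}

\subsection{Removing one layer}

An \emph{$(L,\rho,\Theta)$-instance} consists of a network $h$ of depth $L$, a set $X\subseteq\Ball$,
and a norm with $\|z\|_2\le\|z\|\le\Theta\|z\|_2$. In this norm, $X$ must have diameter at most $2$, and
every point at distance less than $\rho$ from $X$ must be regular. We allow $L=0$, in which case $h$
is affine. The instance is \emph{narrow} if $|\ip{w_j}{x-x'}|\le\rho\|w_j\|_*/(10k)$ for all $j$ and
all $x,x'\in X$. Put
\[
 \Gamma=\frac{2k}\rho\log\frac{2\Theta\Lambda}\eta.
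\]

\begin{lemma}[Peeling]
\label{lem:peel}
For each $(L,\rho,\Theta)$-instance with $L\ge1$ there is a family of
$\bigl(L-1,\ \rho/(20k),\ \Theta(k\Lambda/(\rho\eta))^C\bigr)$-instances $(h',Y)$ with two properties.
\begin{enumerate}
\item[(a)] If $\rs_\delta(h',Y)\le E$ throughout the family, then
\[
 \rs_{\delta+3\eta}(h,X)\le\Gamma^CE+Ck^3\rho^{-1}\log(2\Theta)\log(2s).
\]
The last term can be omitted if the original instance is narrow.
\item[(b)] The input weights of each $h'$ lie in the span of those of $h$. If $h$ is plain, they span
a space of dimension at most $k$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $K=4k$ and $\gamma=\rho/(10k)$. By positive homogeneity, assume $\|w_j\|_*=1$ for every nonconstant
first-layer unit; then $\|w_j\|_2\le\Theta$. Let $J$ consist of those among them that exceed $-\gamma$
somewhere on $X$ and are below $\gamma$ somewhere on $X$. Every other first-layer unit is always active
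or always inactive on the open $\gamma$-neighborhood of $X$. For $j\in J$ we have $|g_j|\le3$ on $X$,
and hence $[g_j]\le5\Theta$. By Lemma~\ref{lem:few},
\begin{equation}
\label{eq:near}
 \#\{j\in J:g_j(x)>-2\gamma\}\le K\qquad(x\in X).
\end{equation}
In a narrow instance every $j\in J$ is counted in \eqref{eq:near}, so $|J|\le K$.

\emph{Step 1: select the relevant units.}
Let $m=\lceil24/\gamma\rceil$ and define
\[
 \chi_j=\Bigl(\frac{4+g_j}{4-3\gamma/2}\Bigr)^m,\qquad
 p_S=\prod_{j\in S}\chi_j\quad(S\subseteq J,\ |S|\le K).
\]
On $X$, the polynomial $\chi_j$ is positive. It is at least $(1+\gamma/8)^m\ge4$ where $g_j\ge-\gamma$,
and at most $(1-\gamma/8)^m\le1/4$ where $g_j\le-2\gamma$. Also $p_\emptyset=1$, and each $p_S$ has size
at most $c=Ck^2\rho^{-1}\log(2\Theta)$. Define $X_S$ as in Lemma~\ref{lem:glue}. We claim that
\begin{equation}
\label{eq:routed}
 g_j(x)<-\gamma\qquad(x\in X_S,\ j\in J\setminus S).
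\end{equation}
Suppose instead that $g_j(x)\ge-\gamma$. If $|S|<K$, adding $j$ to $S$ multiplies $p_S(x)$ by at least
$4$. If $|S|=K$, then \eqref{eq:near} gives $i\in S$ with $g_i(x)\le-2\gamma$, and deleting $i$
multiplies $p_S(x)$ by at least $4$. Both conclusions contradict $x\in X_S$.

\emph{Step 2: move away from their boundaries.}
Fix $S$. There is $v$ with $\|v\|\le1$ and $|\ip{w_j}v|\ge1/(2K^2)$ for all $j\in S$. Indeed, choose unit
vectors $u_j$ with $\ip{w_j}{u_j}=1$, and let $v=K^{-1}\sum_{j\in S}\xi_ju_j$ with independent $\xi_j$
uniform on $[-1,1]$. Each of the conditions fails with probability at most $1/(2K)$. Set
\[
 \theta=\frac{\gamma\eta}{2\Lambda},\qquad\tau=\frac\theta{4K^3},\qquad
 z_i=\frac{i\theta}Kv\quad(0\le i\le K).
\]
For fixed $x$ and $j\in S$, the values $g_j(x+z_i)$ are at least $2\tau$ apart, so at most one lies in
$(-\tau,\tau)$. Thus every $x$ has an index $i$ with $|g_j(x+z_i)|\ge\tau$ for all $j\in S$.

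Apply Lemma~\ref{lem:lists}(b) to all the functions $g_j(\cdot+z_i)/\tau$ with $j\in S$, and merge the
lists. The length of the merged list and the logarithms of its norms are at most $\Gamma^C$. Let
$Y\subseteq X_S$ be uncut. Fix $x_0\in Y$ and an index $i$ such that $t_j=|g_j(x_0+z_i)|\ge\tau$ for all
$j\in S$. Then
\begin{equation}
\label{eq:thin}
 |\ip{w_j}{x-x_0}|\le t_j/4\qquad(x\in Y,\ j\in S).
\end{equation}

\emph{Step 3: change the norm.}
Define
\[
 \|z\|'=\max\Bigl\{\|z\|,\ \max_{j\in S}|\ip{w_j}z|/t_j\Bigr\}.
\]
We have $\|z\|'\le(\Theta/\tau)\|z\|_2$ and $1/\tau\le(k\Lambda/(\rho\eta))^C$. By \eqref{eq:thin}, $Y$
still has diameter at most $2$. Let $\Omega=\{x+z:x\in Y,\ \|z\|'<\gamma/2\}$. For $y=x+z\in\Omega$, the
point $y+z_i$ is at $\|\cdot\|$-distance less than $\gamma$ from $x$. It is therefore regular, and
\eqref{eq:routed} makes the units of $J\setminus S$ inactive there. For $j\in S$,
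\[
 |g_j(y+z_i)-g_j(x_0+z_i)|\le t_j/4+\gamma t_j/2<t_j,
\]
so $g_j$ keeps its sign. The set of active first-layer units is thus constant on $\Omega+z_i$.

Form $h'$ from $h(\cdot+z_i)$ by replacing $\sigma$ with the identity for those units and with zero
for the rest of the first layer. This network has depth $L-1$. On the open set $\Omega$, its output
and pre-activations agree with those of $h(\cdot+z_i)$, so all points of $\Omega$ are regular for $h'$.
Hence $h'$, $Y$ and $\|\cdot\|'$ form an instance of the stated type. At most $k$ first-layer units were
kept, which gives (b).

For (a), note that $|h-h'|\le\Lambda\theta\le\eta$ on $Y$, because the segment from $x$ to $x+z_i$
consists of regular points. Thus $\rs_{\delta+\eta}(h,Y)\le E$. Lemma~\ref{lem:cut} gives
$\rs_{\delta+2\eta}(h,X_S)\le\Gamma^CE$; no cut is needed if $S$ is empty. Finally, there are at most
$(|J|+1)^K$ sets $S$, so Lemma~\ref{lem:glue} gives
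\[
 \rs_{\delta+3\eta}(h,X)\le Cc\bigl(\Gamma^CE+K\log(|J|+1)+\log(1/\eta)\bigr).
\]
Use $|J|\le s$ in general and $|J|\le K$ in the narrow case.
\end{proof}

When the network depends on few directions, the lost radius can be recovered.

\begin{lemma}[Restoring the radius]
\label{lem:reset}
Suppose the input weights of an $(L,\rho,\Theta)$-instance span a space $V$ of dimension at most $k$.
There is a family of narrow $(L,1,k\Theta/\rho)$-instances $(h,Y)$, with the same network, such that
$\rs_{\delta+\eta}(h,X)\le\Gamma^C\sup_Y\rs_\delta(h,Y)$.
\end{lemma}
\begin{proof}
If $V=\{0\}$, all points are regular and we take $Y=X$. Otherwise Auerbach's lemma and the
Hahn--Banach theorem give a basis $(f_i)$ of $V$ and vectors $(e_i)$ with $\|f_i\|_*=\|e_i\|=1$ and
$\ip{f_i}{e_l}=\mathbf1\{i=l\}$. Put
\[
 \|z\|'=\max\bigl\{\|z\|,\ (k/\rho)\max_i|\ip{f_i}z|\bigr\}.
\]
If $\|z\|'<1$, then $\widetilde z=\sum_i\ip{f_i}ze_i$ has $\|\widetilde z\|<\rho$ and
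$z-\widetilde z\perp V$. The network is invariant under translations orthogonal to $V$, so $x+z$ is
regular for every $x\in X$.

By Lemma~\ref{lem:lists}(a), $O(k^4/\rho)$ cuts ensure that $|\ip{f_i}{x-x'}|\le\rho/(10k^3)$ for all $i$
on every uncut $Y$. Such a set has diameter at most $2$ in the new norm. Each $w\in V$ equals
$\sum_i\ip w{e_i}f_i$, with $|\ip w{e_i}|\le(k/\rho)\|w\|'_*$. Hence
$|\ip w{x-x'}|\le\|w\|'_*/(10k)$ on $Y$, which is narrowness. Apply Lemma~\ref{lem:cut}.
\end{proof}

\subsection{From rational size to mistakes}

\begin{lemma}[A perceptron for ratios]
\label{lem:perceptron}
One learner, depending only on $\eps$, makes at most $72e^{3E}/\eps^2$ mistakes on inputs from $X$
whenever $\rs_{\eps/3}(h,X)\le E$. It updates only after mistakes, and after $M$ of them it uses
$O(n(M+1))$ operations per round.
\end{lemma}
\begin{proof}
Let $\Phi(x)=\bigoplus_{d\ge0}2^{-d/2}x^{\otimes d}$, so that $\ip{\Phi(x)}{\Phi(x')}=(1-\ip x{x'}/2)^{-1}$
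on $\Ball$. Put $\Psi(x,t)=(\Phi(x),-t\Phi(x))$; its squared norm is at most $4$ for $|t|\le1$. A pair
$P,Q$ as in \eqref{eq:rs} gives a vector $\omega^*$ with $\ip{\omega^*}{\Psi(x,t)}=P(x)-tQ(x)$ and
$\|\omega^*\|^2\le2\cdot2^Ee^{2E}\le2e^{3E}$.

The learner keeps a vector $\omega$, initially zero. On input $x$ it forms the affine function
$\psi(t)=\ip\omega{\Psi(x,t)}$. It predicts $1$ if $\psi(1)\ge0$, otherwise $-1$ if $\psi(-1)\le0$, and
otherwise the zero of $\psi$. After a mistake it adds $\xi\Psi(x,\widehat y)$ to $\omega$, where
$\xi=\sign(y-\widehat y)$. It stores these updates and evaluates $\psi$ by the kernel formula.

Since $|y|\le1+\eps/3$, each of the three cases gives $\xi\psi(\widehat y)\le0$ on a mistake. An update
therefore increases $\|\omega\|^2$ by at most $4$. It increases $\ip{\omega^*}\omega$ by
$\xi Q(x)(P(x)/Q(x)-\widehat y)\ge\eps/3$, because $|P(x)/Q(x)-y|\le2\eps/3$. As in \citet{novikoff},
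$M$ mistakes force $M\eps/3\le2\sqrt M\|\omega^*\|$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:local}}

\begin{proof}
The Euclidean norm makes $(h,X)$ an $(L,\rho,1)$-instance. Take $\eta=\eps/(4L)$. In an instance of
depth zero, $h$ is affine with $[h]\le1+2\Lambda$, so $\rs_0(h,X)\le\log(3\Lambda)$.

For a general network, apply Lemma~\ref{lem:peel} $L$ times. Every instance that occurs has radius at
least $\rho(20k)^{-L}$ and $\log\Theta\le CL^2\log(k\Lambda/(\rho\eta))$. Its parameter $\Gamma$ is
therefore at most $G^{CL}$. Each step turns a bound $E$ into at most $G^{CL}(E+\log(2s))$, and the
final bound is $G^{CL^2}\log(2s)$.

For a plain network, apply Lemma~\ref{lem:peel} once with $\Theta=1$. From then on the input weights
span at most $k$ dimensions, so we can apply Lemma~\ref{lem:reset} before every further peeling.
All radii are then at least $\rho/(20k)$ and $\log\Theta\le CL\log(k\Lambda/(\rho\eta))$, which gives
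$\Gamma\le G^C$. The later peelings act on narrow instances, so only the first produces a term in
$\log(2s)$. The final bound is $G^{CL}+Ck^3\rho^{-1}\log(2s)$.

In both cases the accumulated error is at most $4L\eta=\eps$. For the mistake bound, replace $\eps$
by $\eps/3$, apply Lemma~\ref{lem:perceptron}, and enlarge $C$.
\end{proof}

\section{Sparsity on the entire ball}
\label{sec:ball}

Theorem~\ref{thm:local} needs room around the data, which the ball does not provide at its boundary.
We show that the network provides it. Replace $x$ by $(x,\sqrt{1-\|x\|_2^2})$ and let the network
ignore the new coordinate. All inputs now lie on the unit sphere, and all points of the open unit
ball are regular. Norms in this section are Euclidean. Let $d=2kL+2$, or $d=2k+1$ for a plain
network. Let $\mathcal Z$ be the union of the subspaces spanned by at most $d$ input weights.

\begin{lemma}[Extension past the sphere]
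\label{lem:extend}
Let $\|x\|=1$ and $\dist(x,\mathcal Z)\ge r>0$. Every $y$ with $\|y-x\|\le r/4$ and $\|y\|^2\le1+r^2/8$
is regular.
\end{lemma}
\begin{proof}
Suppose $y$ is not regular. In the manner of \citet{ekeland}, let $v$ minimize
$F(v)=\|v\|^2+(r/2)\|v-y\|$ over the closed set of points that are not regular. From $\|v\|\ge1$ and
$F(v)\le F(y)$ we get $\|v-y\|\le r/4$, and hence $\dist(v,\mathcal Z)\ge r/2$. Move from $v$ at unit
speed toward its projection on a subspace $V\subseteq\mathcal Z$. The first term of $F$ initially
falls at rate at least $r$, while the second rises at rate at most $r/2$. By minimality,
\begin{equation}
\label{eq:step}
 \text{there are arbitrarily small }z\perp V\text{ for which }v+z\text{ is regular.}
\end{equation}

Let $I_\ell$ be the set of units in layer $\ell$ with $g_j(v)\ge0$. Let $V_\ell$ be the span of $w_0$
and the input weights of $I_1\cup\cdots\cup I_\ell$. Choose an open neighborhood $O$ of $v$ on which
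all hidden units outside the sets $I_\ell$ are inactive. Induction over the layers shows that two
points of $O$ whose difference is orthogonal to $V_\ell$ give the same outputs in layers
$1,\ldots,\ell$.

Suppose first that each $I_\ell$ contains at most $2k$ units with $w_j\notin V_{\ell-1}$. Then
$V_L\subseteq\mathcal Z$. Take a small $z$ from \eqref{eq:step} with $V=V_L$. For all $v'$ near $v$, the
hidden outputs and $h$ agree at $v'$ and $v'+z$. Thus $v$ is regular, a contradiction.

Otherwise take the first layer $\ell$ with a set $I\subseteq I_\ell$ of $2k+1$ such units. The span $V$
of $V_{\ell-1}$ and their input weights lies in $\mathcal Z$. Take a small $z$ from \eqref{eq:step}.
Choose $e\perp V_{\ell-1}$ with $\ip{w_j}e\ne0$ for all $j\in I$, so small that $v+z\pm e$ are regular
points of $O$. For $j\in I$,
\[
 g_j(v+z\pm e)=g_j(v)\pm\ip{w_j}e.
\]
Each unit of $I$ is active at one or both of these two points. One of the points therefore has at
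least $k+1$ active units in layer $\ell$, again a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ball}}

\begin{proof}
\emph{Charts.}
Put $t_0=\eps/(3\Lambda)$ and call $t=2^it_0\le4$, $i\ge0$, a scale. For a unit vector $a$, let
$A=A_{a,t}$ be the linear map that multiplies $a$ by $1/(2t^2)$ and $a^\perp$ by $1/(2t)$. A unit vector
$x$ with $\|x-a\|\le t$ has $|\ip{x-a}a|\le t^2/2$, so $A(x-a)\in\Ball$. Let $X_{a,t}$ consist of these
unit vectors, with the further condition $\dist(x,\mathcal Z)\ge t/20$ when $t>t_0$.

Let $t>t_0$, $x\in X_{a,t}$ and $\|Az\|<\rho_0=10^{-5}$. Then $\|z\|\le8\rho_0t$ and
$|\ip za|\le2\rho_0t^2$, so
\[
 \|x+z\|^2-1=2\ip az+2\ip{x-a}z+\|z\|^2\le21\rho_0t^2.
\]
Lemma~\ref{lem:extend} with $r=t/20$ shows that $x+z$ is regular. Since $\|A^{-1}\|\le32$, the network
$u\mapsto h(a+A^{-1}u)$ satisfies the hypothesis of Theorem~\ref{thm:local} on $A(X_{a,t}-a)$, with
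radius $\rho_0$ and Lipschitz constant $32\Lambda$. For $t=t_0$, the constant $h(a)$ already has error
at most $\eps/3$. In either case the learner of Lemma~\ref{lem:perceptron}, run on the vectors
$A(x-a)$, makes at most $M_0$ mistakes on inputs from $X_{a,t}$. Here $M_0$ is an integer and
$\log M_0$ has the form of $D_1$.

\emph{The learner.}
Keep a set of unit vectors called anchors, starting from any single one. Keep one perceptron for each
pair of an anchor and a scale. Send an input $x$ to the pair $(a,t)$, where $a$ is its nearest anchor
and $t$ is the least scale with $\|x-a\|\le t$. When a perceptron makes its $(M_0+1)$st mistake, add
the inputs of those $M_0+1$ mistakes to the anchors and reset all perceptrons.

\emph{Counting resets.}
Fix a $(t_0/20)$-net $Z$ of $\mathcal Z\cap\Ball$ with $|Z|\le(s+2)^d(60/t_0)^d$. Suppose the perceptron
of $(a,t)$ causes a reset. It would make the same mistakes if it saw only those $M_0+1$ examples, so
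one of their inputs $x$ lies outside $X_{a,t}$. Hence $t>t_0$ and $\dist(x,\mathcal Z)<t/20$, and there
is $\zeta\in Z$ with $\|x-\zeta\|<t/10$. Charge the reset to $\zeta$.

Before the reset every anchor was farther than $t/2$ from $x$, and so farther than $2t/5$ from
$\zeta$. Afterwards $x$ is an anchor. The distance from $\zeta$ to the anchors has thus fallen by a
factor of at least $4$, from a value above $2t_0/5$. This distance starts at no more than $2$ and
never increases. The number of resets is therefore at most $R_0=C|Z|\log(1/t_0)$.

There are at most $1+R_0(M_0+1)$ anchors and $C\log(1/t_0)$ scales. Between resets each perceptron
makes at most $M_0+1$ mistakes. The total is at most $CR_0^2M_0^2\log(1/t_0)$. Since
$\log R_0\le Cd\log(2s\Lambda/\eps)$, this is at most $\exp(D_1)$ after enlarging $C$.
\end{proof}

\section{Sparsity on the Boolean cube}
\label{sec:cube}

Here the network is plain and the promise holds only at the vertices of $\cube$. We apply the lemmas
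of Section~\ref{sec:local} in the variable $x/\sqrt n$. In that variable, an affine function bounded
by $M$ on the cube has $[f]\le\sqrt nM$. Call a set $Y$ of vertices \emph{$M$-tame} if every hidden
unit satisfies one of three conditions throughout $Y$: $g_j\le0$, or $g_j>0$, or $|g_j|\le M$. We
approximate $h$ by a polynomial on a tame set, and then cut the cube into tame sets.

\subsection{Polynomials on tame sets}

\begin{lemma}[Tame approximation]
\label{lem:tame}
Let the network be $k$-sparse on an $M$-tame set $Y$, where $M\ge1$. Suppose the weights $a_{ji}$ are
bounded by $W_1\ge1$, and all weights and biases by $W_2\ge W_1$. Put $\delta_1=\eps(5kW_1)^{-L}$.
Some polynomial of size at most
\[
 \Bigl(\frac{CM}{\delta_1}\log\frac{2sM}{\delta_1}\Bigr)^L\log(4nsW_2)
\]
is within $\eps$ of $h$ on $Y$.
\end{lemma}
\begin{proof}
For $0<\alpha,\beta\le1/2$ there is a polynomial $\pi:[-1,1]\to[0,1]$ of degree
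$O(\alpha^{-1}\log(1/\beta))$ that is at most $\beta$ on $[-1,-\alpha]$ and at least $1-\beta$ on
$[\alpha,1]$. Jackson's theorem gives the case $\beta=1/3$, and composing with the probability of a
majority among $O(\log(1/\beta))$ biased coins gives the rest \citep{dgjsv}. Expansion in Chebyshev
polynomials bounds the sum of the absolute coefficients of $\pi$ by $C^{\deg\pi}$.

Put $\delta_\ell=(5kW_1)^{\ell-1}\delta_1$. Suppose the pre-activations of layer $\ell$ have polynomial
approximations with error at most $\delta_\ell$ on $Y$, as they do for $\ell=1$. In place of $\sigma$,
apply zero to units of the first kind, the identity to units of the second kind, and
\[
 t\longmapsto t\,\pi\Bigl(\frac{t-2\delta_\ell}{4M}\Bigr),\qquad
 \alpha=\frac{\delta_\ell}{4M},\quad\beta=\frac{\delta_\ell}{2sM},
\]
to the others. For these last units $|t|\le2M$. If such a unit is inactive, then $t\le\delta_\ell$ and
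its output error is at most $\delta_\ell/s$. If it is active, then $t\ge-\delta_\ell$, the map moves $t$
by at most $3\delta_\ell$, and the error is at most $4\delta_\ell$. By sparsity the errors in the layer sum
to at most $5k\delta_\ell$. The next pre-activations thus have error at most $\delta_{\ell+1}$, and
$\delta_{L+1}=\eps$. The first pre-activations have size at most $C\log(4nW_2)$. Each layer multiplies
the size by $C\deg\pi$ and adds at most $\log(4sW_2)$.
\end{proof}

\subsection{Cutting along the heavy directions}

\begin{lemma}[Few heavy units]
\label{lem:heavy}
Suppose the first layer is $k$-sparse on $\cube$ and its biases are bounded by $B$. Then all but at
most $48k$ of its units have $\|w_j\|_1\le120kB$.
\end{lemma}
\begin{proof}
Fix $y\in[-1/2,1/2]^n$ and let $x$ be a random vertex with independent coordinates and mean $y$. Each
$x_i-y_i$ has kurtosis at most $7/3$. Hence $Z=\ip{w_j}{x-y}$ satisfies $\E Z^4\le3(\E Z^2)^2$, and
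H\"older's inequality gives $(\E|Z|)^2\ge\E Z^2/3$. Unless $Z=0$, Cauchy--Schwarz gives
$\P[Z>0]\ge(\E|Z|/2)^2/\E Z^2\ge1/12$. A unit active at $y$ is thus active at $x$ with probability at
least $1/12$, so at most $12k$ units are active at $y$. Apply Lemma~\ref{lem:few} at the origin, with
the sup norm, radius $1/2$, and $12k$ in place of $k$.
\end{proof}

We call the exceptional units \emph{heavy}. The others satisfy $|g_j|\le121kB$ on the cube.

\begin{lemma}[Reaching tame sets]
\label{lem:cells}
Let the network be as in the first part of Theorem~\ref{thm:cube}, and put $\mu=2kL\log(4nW)$.
Starting from $\cube$, one can choose $2L$ successive lists of cuts, each depending on the uncut set
selected from the previous list, so that every final set is $(CkW)^L$-tame. Each list has at most
$\mu^C$ functions, all with $\log[f]\le\mu^C$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:heavy} with $B=W$, and let the rows of $H$ be the heavy input weights. On the
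range of $H$, use the norm $\|z\|_0=\min\{\|y\|_\infty:Hy=z\}$. Say that a vertex $x$ \emph{shadows} $z$ if
$\|Hx-z\|_\infty\le48kW$. Every $z$ with $\|z\|_0\le1$ has a shadow. Indeed, an extreme point of
$\{y\in[-1,1]^n:Hy=z\}$ has at most $48k$ coordinates outside $\{-1,1\}$, and we may round these.

Put $M_\ell=121kW(19kW)^{\ell-1}$. Before treating layer $\ell$ we have a set $Y$ of vertices, a norm
$\|\cdot\|\ge\|\cdot\|_0$, and a center $z_0$ with $\|z_0\|_0\le1$ and $\|Hx-z_0\|\le1$ on $Y$. Let
$U=\{z:\|z-z_0\|\le2\}$. We also have linear forms $\phi_j$, one for each unit of layer $\ell$, such that
\begin{equation}
\label{eq:coarse}
 |g_j(x)-\phi_j(z)|\le M_\ell\quad\text{whenever $x$ shadows }z\in U\cup\tfrac13U.
\end{equation}
For $\ell=1$, take the whole cube, $z_0=0$ and the norm $\|\cdot\|_0$. Take $\phi_j(z)=z_j$ for heavy
units and $\phi_j=0$ for the others.

Write $M=M_\ell$ and $\gamma=1/(30k)$. For $z\in U$, the point $z/3$ has a shadow. Sparsity at that
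vertex and \eqref{eq:coarse} show that at most $k$ of the functions $\phi_j-3M$ are positive at $z$.
Auerbach's lemma gives at most $48k$ forms $f_i$ of dual norm $1$ with $\|z\|\le\sum_i|f_i(z)|$.
Apply Lemma~\ref{lem:lists}(a) to the functions $48kf_i(Hx)/\gamma$. For every uncut $Y'\subseteq Y$,
the set $HY'$ then has diameter at most $\gamma$. Fix $z'\in HY'$. The unit ball about $z'$ lies in $U$, so
Lemma~\ref{lem:few} gives a set $S$ of at most $4k$ units with
\begin{equation}
\label{eq:outside}
 \phi_j(z')\le3M-6\gamma\|\phi_j\|_*\qquad(j\notin S).
\end{equation}
Next apply Lemma~\ref{lem:lists}(b) to the functions $\phi_j(Hx)/M$, $j\in S$. For an uncut
$Y''\subseteq Y'$, choose a new center $z''\in HY''$, put $t_j=\phi_j(z'')$, and define
\[
 \|z\|''=\max\Bigl\{\frac{\|z\|}\gamma,\ \max_{j\in S}\frac{4|\phi_j(z)|}{\max\{|t_j|,M\}}\Bigr\}.
\]
In this norm $HY''$ lies within distance $1$ of $z''$. The ball $U''$ of radius $2$ about $z''$ is
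contained in $U$. Moreover,
\begin{equation}
\label{eq:relative}
 |\phi_j(z)-t_j|\le|t_j|/2+2M\qquad(z\in U'')
\end{equation}
for every unit of layer $\ell$. For $j\in S$ this follows from the definition of the norm. For
$j\notin S$, \eqref{eq:outside} gives $5\gamma\|\phi_j\|_*\le3M+|t_j|$, and the left side of
\eqref{eq:relative} is at most $2\gamma\|\phi_j\|_*$.

Consider the vertices that shadow a point of $U''\cup\frac13U''$; they include $Y''$. If $|t_j|>10M$,
then \eqref{eq:coarse} and \eqref{eq:relative} show that $g_j$ is nonzero and has the sign of $t_j$ at all
these vertices. Otherwise $|g_j|\le18M$ at all of them. Layer $\ell$ is therefore $18M$-tame on $Y''$.
The set $I=\{j:t_j>10M\}$ has at most $k$ elements. For a unit $i$ in the next layer put
$\phi_i=\sum_{j\in I}a_{ij}\phi_j$. At most $k$ units of layer $\ell$ are active at a vertex, and each
contributes at most $18WM$ to $|g_i(x)-\phi_i(z)|$. The bias contributes at most $W$. This proves
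\eqref{eq:coarse} for layer $\ell+1$ and $U''$.

After $L$ layers the set is $18M_L$-tame. By induction, $|\phi_j(Hx)|\le nW(kW)^{\ell-1}$ on the cube,
and each norm used is at most $n(CkW)^L\|\cdot\|_0$. The bounds on the lists follow from
Lemma~\ref{lem:lists}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cube}}

\begin{proof}
Sparsity gives $|h|\le F=2nW(2kW)^L$ on the cube. We learn $h/F$ to accuracy $\eps/F$. On each final set
of Lemma~\ref{lem:cells}, Lemma~\ref{lem:tame} with $W_1=W_2=W$ gives a polynomial within $\eps/6$ of
$h$. Its size is at most $(2kW\eps^{-1}\log(4ns))^{CL^2}$. Divide it by $F$, take $Q=1$, and undo the
$2L$ rounds of cuts by Lemma~\ref{lem:cut} with $\eta=\eps/(12LF)$. Each round multiplies the bound by
at most $(\mu\log(2/\eps))^C$. Hence $\rs_{\eps/(3F)}(h/F,n^{-1/2}\cube)$ obeys a bound of the same form,
and Lemma~\ref{lem:perceptron} proves the first claim.

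For $h\in\mathcal H_{n,s,k}^{W,B}(\cube)$, divide all $w_j$ and $b_j$ by $2\eps$. This reduces to
$\eps=1/2$ and leaves the ratios $W/\eps$ and $B/\eps$ unchanged. Cut by $g_j+2$ and $g_j-2$ for each
heavy unit. On an uncut set, a heavy unit that exceeds $3$ somewhere is positive throughout, and one
that is below $-3$ somewhere is negative throughout. Every uncut set is thus $(3+121kB)$-tame.
Lemma~\ref{lem:tame} with $L=W_1=1$ gives polynomials of size $Ck^2(1+B)\lambda^2$ with error $\eps/6$.
Normalize as above, now with $F=1+k(W\sqrt n+B)$. One application of Lemma~\ref{lem:cut}, with
$q\le96k$, costs a further factor $Ck\lambda^2$. Lemma~\ref{lem:perceptron} completes the proof.
\end{proof}

\section{Which dependences are necessary?}
\label{sec:lower}

Two known constructions show that the dependence on $k$, $L$ and $\rho$ in \eqref{eq:D} has the right
form for plain networks. The first is the sawtooth used by \citet{telgarsky}, and the second is
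ADKM's encoding of parities. We use the following result of \citet{blum}. Learning a family of at least
$2^{m-1}$ distinct signed parities under the uniform distribution on $\{-1,1\}^m$, to error $1/3$,
requires $2^{\Omega(m)}$ statistical queries or tolerance $2^{-\Omega(m)}$. Call a regression problem
\emph{$m$-hard} if the same cost is needed to predict within $1/4$ with probability $2/3$.

\begin{proposition}[Statistical query lower bounds]
\label{prop:lower}
\leavevmode
\begin{enumerate}
\item[(a)] Let $k\ge2$ and $m=k^L$. Under the hypotheses of Theorem~\ref{thm:ball}, plain networks
with $s=kL$ and $n=\Lambda=m$ are $m$-hard.
\item[(b)] Under the hypotheses of Theorem~\ref{thm:local}, plain networks with $k=L=1$, $s=m+1$,
$n=m+m^2$, $\Lambda=2m^2$ and $\rho=1/(4m^2)$ are $m$-hard.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $y$ be uniform on $\{-1,1\}^m$ and let $S\subseteq[m]$.

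For (a), put $Z(t)=-1+k\sigma(t+1)+2k\sum_{i=1}^{k-1}(-1)^i\sigma(t+1-2i/k)$. Its $L$-fold composition maps
$[-1,1]$ to itself, is $m$-Lipschitz there, and equals $(-1)^{i+1}$ at $-1+2i/m$. When
$|S|\equiv m\pmod2$, the network $Z^{\circ L}(m^{-1/2}\sum_{i\in S}x_i)$ therefore computes
$\pm\prod_{i\in S}y_i$ at $x=y/\sqrt m$. It has $k$ units in each layer.

For (b), let $x=(y/\sqrt{2m},\ y\otimes y/(\sqrt2m))$, a unit vector. For each possible value $a$ of
$\sum_{i\in S}y_i$, expanding $g_a=1-(\sum_{i\in S}y_i-a)^2$ gives an affine function of $x$ whose
gradient has norm at most $4m^2$. At a data point one $g_a$ equals $1$ and the others are at most $-3$.
Within distance $\rho$, only that unit is active and its value is below $2$. With suitable signs,
$\frac12\sum_a\pm\sigma(g_a)$ equals $\frac12\prod_{i\in S}y_i$ on the data.
\end{proof}

For $k\ge L$ and $\eps=1/4$, Theorem~\ref{thm:ball} learns the networks in (a) with $\exp(k^{O(L)})$
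mistakes. The upper and lower bounds there differ only in the constant multiplying $L$.

\section{Scope and remaining questions}
\label{sec:discussion}

Sparsity at the data points alone does not make learning tractable, but sparsity near them does.
The algorithms are improper, their constants are not optimized, and their running times are counted
in real arithmetic. They tolerate label errors bounded by $\eps/3$. We prove nothing for agnostic
learning, for unbounded noise, or for a promise that fails on a constant fraction of the data.

The ball and the cube behave differently in the accuracy parameter. On the ball the exponent is
polylogarithmic in $1/\eps$, whereas on the cube it is polynomial in $B/\eps$. Every disjoint DNF with
$s$ terms lies in $\mathcal H_{n,s,1}^{n,n}(\cube)$. Replacing $B/\eps$ by its logarithm would thus give a
quasi-polynomial distribution-free algorithm for disjoint DNF, and we know of none.

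Two quantitative questions remain. With skip connections, the radius shrinks at every layer, which
produces the power $CL^2$ against a lower bound of $L$. For plain networks, we do not know whether
the factor $s^{O(k^3)}$ can be replaced by a fixed power of $s$.

\begin{thebibliography}{99}
\small
\bibitem[Alman et~al.(2026)]{aps}
J.~Alman, S.~Patel, and R.~A. Servedio. Learning functions of halfspaces. arXiv:2603.08700, 2026.
\bibitem[Angluin(1988)]{angluin}
D.~Angluin. Queries and concept learning. \emph{Machine Learning}, 2, 1988.
\bibitem[Awasthi et~al.(2024)]{adkm}
P.~Awasthi, N.~Dikkala, P.~Kamath, and R.~Meka. Learning neural networks with sparse activations.
In \emph{COLT}, 2024. arXiv:2406.17989.
\bibitem[Beigel et~al.(1995)]{brs}
R.~Beigel, N.~Reingold, and D.~Spielman. PP is closed under intersection.
\emph{J. Comput. Syst. Sci.}, 50, 1995.
\bibitem[Blum et~al.(1994)]{blum}
A.~Blum, M.~Furst, J.~Jackson, M.~Kearns, Y.~Mansour, and S.~Rudich. Weakly learning DNF and
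characterizing statistical query learning using Fourier analysis. In \emph{STOC}, 1994.
\bibitem[Chen et~al.(2021)]{ckm}
S.~Chen, A.~R. Klivans, and R.~Meka. Learning deep ReLU networks is fixed-parameter tractable.
In \emph{FOCS}, 2021.
\bibitem[Diakonikolas et~al.(2010)]{dgjsv}
I.~Diakonikolas, P.~Gopalan, R.~Jaiswal, R.~A. Servedio, and E.~Viola. Bounded independence fools
halfspaces. \emph{SIAM J. Comput.}, 39, 2010.
\bibitem[Ekeland(1974)]{ekeland}
I.~Ekeland. On the variational principle. \emph{J. Math. Anal. Appl.}, 47, 1974.
\bibitem[Fortnow and Reingold(1996)]{fr}
L.~Fortnow and N.~Reingold. PP is closed under truth-table reductions.
\emph{Inform. Comput.}, 124, 1996.
\bibitem[Goel et~al.(2017)]{gkkt}
S.~Goel, V.~Kanade, A.~Klivans, and J.~Thaler. Reliably learning the ReLU in polynomial time.
In \emph{COLT}, 2017.
\bibitem[Klivans et~al.(2004)]{kos}
A.~R. Klivans, R.~O'Donnell, and R.~A. Servedio. Learning intersections and thresholds of halfspaces.
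\emph{J. Comput. Syst. Sci.}, 68, 2004.
\bibitem[Klivans and Servedio(2008)]{ks}
A.~R. Klivans and R.~A. Servedio. Learning intersections of halfspaces with a margin.
\emph{J. Comput. Syst. Sci.}, 74, 2008.
\bibitem[Li et~al.(2026)]{li}
X.~Li, Z.~Sha, J.~Jiang, J.~Gao, and A.~Han. Nearly tight Rademacher bounds for sparsely activated
neural networks. arXiv:2609.09130, 2026.
\bibitem[Liu and Yan(2027)]{liuyan}
Z.~Liu and Y.~Yan. Learning ReLU networks with few negative output weights in polynomial time.
arXiv:2612.46329, 2027.
\bibitem[Muthukumar and Sulam(2023)]{ms}
R.~Muthukumar and J.~Sulam. Sparsity-aware generalization theory for deep neural networks.
In \emph{COLT}, 2023.
\bibitem[Newman(1964)]{newman}
D.~J. Newman. Rational approximation to $|x|$. \emph{Michigan Math. J.}, 11, 1964.
\bibitem[Novikoff(1962)]{novikoff}
A.~B.~J. Novikoff. On convergence proofs on perceptrons.
In \emph{Symposium on the Mathematical Theory of Automata}, 1962.
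\bibitem[Patel and Vempala(2026)]{pv}
S.~Patel and S.~Vempala. Tight bounds for learning polyhedra with a margin. arXiv:2604.14614, 2026.
\bibitem[Shalev-Shwartz et~al.(2011)]{sss}
S.~Shalev-Shwartz, O.~Shamir, and K.~Sridharan. Learning kernel-based halfspaces with the 0-1 loss.
\emph{SIAM J. Comput.}, 40, 2011.
\bibitem[Telgarsky(2017)]{telgarsky}
M.~Telgarsky. Neural networks and rational functions. In \emph{ICML}, 2017. arXiv:1706.03301.
\bibitem[Vardi(2026)]{vardi}
G.~Vardi. Hardness of learning juntas and decision trees from subexponential LWE.
arXiv:2611.41514, 2026.
\bibitem[Zheng(2026)]{zheng}
Z.~Zheng. Polynomial learning of positive ReLU networks under Gaussian inputs.
arXiv:2610.25116, 2026.
\end{thebibliography}
\end{document}
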